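# Statistical queries do not imply bounded memory learning when the distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a known distribution, a class $\mathcal C$ that is efficiently learnable with statistical queries (SQ) can be learned from a stream with little more than $\log|\mathcal C|$ bits of memory. We show that this fails in distribution-free PAC learning, even for linear classifiers with a large margin. For every polynomial bound on the number of samples, we construct such a class that requires $\Omega(\log|\mathcal C|\log|\mathcal X|)$ bits, where $\mathcal X$ is the domain. This is the cost of storing an entire training set, so the bound is optimal. It holds even if the unknown distribution is within a constant factor of uniform from above. For a second class, not knowing the distribution increases the memory exponentially. The proofs adapt the rejection sampling reduction of Gonen, Lovett and Moshkovitz.

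## 1 Introduction

Statistical queries [Kea98] give a general way to design learning algorithms under constraints. An SQ algorithm can be made tolerant to classification noise, and it can be run with little communication. Steinhardt, Valiant and Wager [SVW16] showed that it can also be run with little memory. Their simulation, however, needs to know the distribution of the unlabeled examples, or a small family that contains it. Does SQ learnability imply learnability with bounded memory in the standard PAC model, where this distribution is unknown? To our knowledge this question has remained open. We answer it in the negative.

Let $\mathcal C\subseteq\{-1,1\}^{\mathcal X}$ be a class that a single SQ algorithm learns under all distributions, with $\mathrm{poly}(d)$ queries of tolerance $1/\mathrm{poly}(d)$. For constant accuracy there are two algorithms to compare against:

1. Store $O(\log|\mathcal C|)$ examples and return a consistent concept. This takes $O(\log|\mathcal C|\log|\mathcal X|)$ bits and needs no knowledge of the distribution.
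2. If the distribution is known, simulate the SQ algorithm as in [SVW16]. This takes $O(\log|\mathcal C|\log d)$ bits and $\mathrm{poly}(d,\log|\mathcal C|)$ samples.

We prove two lower bounds for learners that do not know the distribution. Both allow $d^A$ samples, for an arbitrarily large constant $A$.

1. There is such a class with $\log|\mathcal X|=d^{\Omega(1)}$ for which the memory of the first algorithm is optimal up to an absolute constant.
2. There is such a class for which the second algorithm uses $O(\log^2 d)$ bits, while every distribution-free learner needs $d^{\Omega(1)}$ bits.

Our starting point is an idea of Gonen, Lovett and Moshkovitz [GLM20]. Rejection sampling costs essentially no memory, so a bounded memory learner can be moved to a nearby distribution. If many concepts are nearly orthogonal there, a lower bound follows. An SQ learnable class has few nearly orthogonal concepts under any distribution [BFJ+94], so this reduction cannot be applied as it stands. We instead start from orthogonal functions outside the class, and let the rejection rule depend on the label and on a long random table. The reduction has the table built in for free. The learner, for whom the table is part of the unknown distribution, cannot afford to store it.

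### 1.1 Problem setting

**PAC model.** A learner [Val84] sees independent examples $(x,c(x))$, where $c\in\mathcal C$ and $x$ is drawn from a *marginal* distribution $P$ on a finite set $\mathcal X$. It has accuracy $1-\epsilon$ under $P$ if, for every $c\in\mathcal C$, with probability at least $2/3$ it returns a hypothesis $h:\mathcal X\to\{-1,1\}$ with $\Pr_P[h\ne c]\le\epsilon$. The hypothesis need not belong to $\mathcal C$. A *distribution-free* learner has this guarantee under every $P$.

**The statistical query framework.** An SQ learner sees no examples. It submits functions $Q:\mathcal X\times\{-1,1\}\to[-1,1]$ and receives $\mathbb E_P[Q(x,c(x))]$ up to an adversarial additive error $\tau$, called the tolerance.

**Bounded memory learning.** A learner with $b$ bits and $m$ samples has states $Z_0,\dots,Z_m\in\{0,1\}^b$. The state $Z_0$ is fixed, and $Z_t$ is an arbitrary function of $t$, $Z_{t-1}$ and the $t$-th example. The output is an arbitrary function of $Z_m$. A randomized learner is a distribution over deterministic ones. We bound the success probability of every deterministic learner on a random instance, so our results cover randomized learners too.

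**Large margin classes.** Our classes are SQ learnable because they consist of weighted votes over a small set of features.

**Definition 1 (Weight).** A class $\mathcal C$ has *weight at most $d$* if there is a set $\Phi$ of at most $d$ functions $\mathcal X\to\{-1,0,1\}$ with the following property. For every $c\in\mathcal C$ there are reals $\lambda_\phi$ such that $\sum_{\phi\in\Phi}|\lambda_\phi|\le d$ and $c(x)\sum_{\phi\in\Phi}\lambda_\phi\phi(x)\ge1$ for all $x$.

The concepts of such a class are halfspaces in dimension $d$ with Euclidean margin at least $d^{-3/2}$.

**Smooth distributions.** We use the one-sided version of the closeness relation of [GLM20].

**Definition 2 (Smooth marginal).** A distribution $P$ on $\mathcal X$ is *$\mu$-smooth* if $P(x)\le\mu/|\mathcal X|$ for all $x$.

### 1.2 Main results

Throughout the paper, $R\ge200$ is an integer and $n$ is a power of two that is sufficiently large in terms of $R$. From here on, the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$ with $R$ fixed. Logarithms are in base two.

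**Bounded memory PAC learning.** The first theorem gives a large margin class that needs as much memory as any class of its size.

**Theorem 3.** *There is a class $\mathcal C$ over a domain $\mathcal X$ with $3n\le\log|\mathcal X|\le4n$ such that:*

1. *Both the weight of $\mathcal C$ and $\log|\mathcal C|$ are at most $d=n^{O(R^2\log R)}$.*
2. *Every learner that has accuracy $0.51$ under all $2^{R+1}$-smooth marginals, and uses at most $n^{R^3/5}$ samples, needs at least $\frac1{2400}\log|\mathcal C|\log|\mathcal X|$ bits.*

By Section 2, this class is distribution-free SQ learnable with $\mathrm{poly}(d/\epsilon)$ queries and inverse tolerance. Under any known marginal it can be learned to accuracy $0.99$ with $\mathrm{poly}(d)$ samples and $O(R^2\log R\cdot\log|\mathcal C|\log\log|\mathcal X|)$ bits. The degrees of these polynomials do not depend on $R$, whereas the lower bound allows $d^{\Omega(R/\log R)}$ samples. Letting $R$ grow slowly with $n$ gives a single family that needs either $\Omega(\log|\mathcal C|\log|\mathcal X|)$ bits or $d^{\omega(1)}$ samples.

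The second theorem gives an exponential gap.

**Theorem 4.** *There is a class $\mathcal C'$ with $|\mathcal C'|\le n^{9R^3}$ and weight at most $d=n^{O(R^2\log R)}$ for which every distribution-free learner with accuracy $0.51$ and at most $n^{R^3/5}$ samples needs more than $n$ bits.*

Under a known marginal, $O(R^5\log R\cdot\log^2n)$ bits suffice for $\mathcal C'$. For fixed $R$ the lower bound is optimal up to a polynomial, since a learner can store all the SQ answers in $\mathrm{poly}(d)$ bits.

Neither theorem covers the regime in which $|\mathcal C|$ and $|\mathcal X|$ are polynomially related and $|\mathcal C|^{o(1)}$ samples are allowed. In Theorem 3 concepts have much longer descriptions than examples, and in Theorem 4 the reverse holds. We leave that regime open.

**SQ learning.** When the marginal is known, any accurate hypothesis can be replaced by a nearby concept [GLM20], which takes $\log|\mathcal C|$ bits to describe. A distribution-free SQ learner may be unable to find any short hypothesis, however much working memory it has.

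**Theorem 5.** *Suppose a distribution-free SQ learner for $\mathcal C'$ has accuracy $0.51$, makes at most $n^{R^3/5}$ queries of tolerance at least $n^{-R^3/5}$, and always returns a member of a fixed set $\mathcal H$. Then $|\mathcal H|>2^n$. In particular, the learner is not proper.*

### 1.3 Related work

**Bounded memory and statistical queries.** The simulation of [SVW16] uses $O(\log|\mathcal F|\log(q/\tau))$ bits for $q$ queries, where $\mathcal F$ is the family of possible distributions of labeled examples. It is sometimes quoted with $|\mathcal C|$ in place of $|\mathcal F|$, for example in [Rey20]. That form is valid for a known marginal, and our theorems show that it is false for an unknown one. Feldman [Fel17] gave a simulation that avoids $\log|\mathcal F|$, at the price of memory polynomial in $1/\tau$.

Gonen, Lovett and Moshkovitz [GLM20] proposed a characterization of bounded memory learning under a known marginal, in terms of the SQ dimension of nearby distributions. We use only the idea behind their lower bound.

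**Learning under an unknown distribution.** Feldman [Fel17] showed that lines in a finite plane are hard for distribution-free SQ learning. They can be learned by storing a constant number of examples. Together with Theorem 3, this shows that neither of SQ learnability and bounded memory learnability implies the other in the distribution-free model. Daniely and Feldman [DF19] used marginals that depend on the target to defeat non-adaptive queries. Patel [Pat26] separated distribution-free SQ learning from dimension complexity. Our classes have small dimension complexity.

**Memory lower bounds.** The bounds of [Raz16, Raz17, GRT18] concern a fixed marginal. By [SVW16], no bound of that kind can exceed $O(\log|\mathcal C|\log d)$ for our classes once a fixed polynomial number of samples is allowed. For linear classifiers, Dagan, Kur and Shamir [DKS19] proved a quadratic bound for separating a given stream of points. Brown, Bun and Smith [BBS22] proved a bound of $\tilde\Omega(\log|\mathcal C|\log|\mathcal X|)$ for agnostically learning sparse linear classifiers from a near-minimal sample. Their bound decays as $1/m$. Theorem 3 holds in the realizable setting and does not decay over an arbitrarily large polynomial range of $m$, although its class is less natural.

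**Techniques.** Interpolating parity on the middle layers of the cube goes back to [ABFR94]. Alman and Williams [AW17] used this idea to show that the Hadamard matrix is not rigid, and Daniely [Dan16] used it for hardness of agnostically learning halfspaces. Our mask is built from the designs of [NW94]. The proof of Lemma 12 follows [Raz17, GRT18] in stopping the computation once a state reveals too much about the target. The observation that weakly informative examples force more memory appears in [GKLR21].

### 1.4 Paper organization

Section 2 collects the known results that we use. Section 3 constructs the two classes and bounds their weight. Section 4 proves the lower bounds. The lemmas are proved in Appendix A.

## 2 Preliminaries

**Weak learning and boosting.** Suppose $\mathcal C$ has weight at most $d$. Under any marginal, some $\phi\in\Phi$ has correlation at least $1/d$ in absolute value with the target. Each $\phi$ is the average of two Boolean functions. Hence $2d$ queries of tolerance $1/(3d)$ find a hypothesis with error at most $1/2-1/(6d)$, without knowledge of the marginal.

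**Proposition 6** ([AD98]). *Suppose a distribution-free SQ learner reaches error $1/2-\alpha$ with $q$ queries of tolerance $\tau$. Then another one reaches error $\epsilon$ with a number of queries and an inverse tolerance that are polynomial in $q,1/\tau,1/\alpha$ and $1/\epsilon$.*

**Known memory bounds.** The upper bounds stated in Section 1.2 follow from Proposition 6 and the next result.

**Proposition 7** ([SVW16, Theorem 7]). *Suppose $\mathcal C$ is learnable under a known marginal with $q$ queries of tolerance $\tau$. Then it is learnable under that marginal with $O(\log|\mathcal C|\log(q/\tau))$ bits and $\mathrm{poly}(q,1/\tau,\log|\mathcal C|)$ samples.*

**Concentration.** We need a tail bound for functions that share few variables.

**Proposition 8** ([Fin92], see also [GLSS15]). *Let $Y_1,\dots,Y_K\in[-1,1]$ be functions of independent random variables. Suppose each variable affects at most $\rho K$ of them, where $\rho K\ge1$. Then their average $\bar Y$ satisfies $\Pr[|\bar Y-\mathbb E\bar Y|>\delta]\le2e^{-\delta^2/(2\rho)}$.*

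To obtain this form, apply Finner's inequality and then Hoeffding's lemma:
$$\mathbb E e^{\lambda(\bar Y-\mathbb E\bar Y)}\le\prod_i\big(\mathbb E e^{\lambda\rho(Y_i-\mathbb EY_i)}\big)^{1/(\rho K)}\le e^{\lambda^2\rho/2}.$$
Then use Markov's inequality with $\lambda=\pm\delta/\rho$.

**Additional notation.** We write $\langle f,f'\rangle_P=\mathbb E_P[ff']$ and omit $P$ when it is uniform. We fix
$$D=4R\log n,\quad \ell=RD,\quad k=R\ell,\quad N=2^k=n^{4R^3},\quad M=4^\ell=n^{8R^2},\quad \delta=n^{-1/4}.$$
An integer $s$ with $k\le s\le M$ will be chosen separately for each class. We put $\eta=1/(sn)$ and $\gamma=2^{-s/4}$. Note that $2k\le n$ and $s\le N^{1/100}$, and that the sample bound in the theorems is $N^{1/20}$.

## 3 From masked parities to large margin classes

**Overview.** We begin with $N$ orthogonal parities. Each one agrees with a low degree polynomial outside a small exceptional set. Parities on so few variables could be learned by Gaussian elimination within our memory budget, so we multiply them by a large margin function that we call a mask. We then overwrite the labels on the exceptional set, which makes the weight small. The two classes differ in how they overwrite the labels.

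**Parities and their exceptional inputs.** Let $\mathcal A_0=\{-1,1\}^{\ell\times2}$ and $\Theta_0=\{1,2\}^\ell$, so that $|\mathcal A_0|=M$. An index $\vartheta\in\Theta_0$ selects one entry from each row of a block in $\mathcal A_0$. Let $\chi_\vartheta$ be the product of the selected entries. Let $E(\vartheta)\subseteq\mathcal A_0$ be the set of blocks in which the sum of the selected entries exceeds $D$ in absolute value. All these sets have the same density $\sigma$. Hoeffding's inequality gives $\sigma\le2e^{-D^2/(2\ell)}=2e^{-2\log n}$, and hence
$$R\sigma\le n^{-2}.\tag{1}$$

**Lemma 9.** *Outside $E(\vartheta)$, the function $\chi_\vartheta$ agrees with a multilinear polynomial of degree at most $D$ whose coefficients have absolute sum at most $(8R)^{2D}$. There are at most $(8R)^D$ monomials of degree at most $D$ on $\mathcal A_0$.*

Let $\mathcal A=\mathcal A_0^R$ and $\Theta=\Theta_0^R$. For $\theta\in\Theta$ and $a\in\mathcal A$, put $\chi_\theta(a)=\prod_{j=1}^R\chi_{\theta_j}(a_j)$. These are $N$ distinct parities, so they are orthonormal.

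**The mask.** Let $\mathcal U=\{0,1\}^{3n}$ and $\Psi=\{0,1\}^s$.

**Lemma 10.** *There is a function $g:\mathcal U\times\Psi\to\{-1,1\}$ such that the class $\{g(\cdot,\psi):\psi\in\Psi\}$ has weight $(sn)^{O(1)}$, and every $F:\Psi\to[0,1/\gamma]$ satisfies*
$$\Pr_{u\in\mathcal U}\big[\,|\langle F,g(u,\cdot)\rangle|>\eta(\mathbb EF+\gamma)\,\big]\le2^{-2n}.\tag{2}$$

The *masked parities* are the functions $f_{\theta,\psi}(a,u)=\chi_\theta(a)g(u,\psi)$ on $\mathcal A\times\mathcal U$.

**Patching the exceptional inputs.** Consider a domain whose points consist of a pair $(a,u)$ and possibly further coordinates. *Patches* for $\theta$ are functions $\pi_1,\dots,\pi_R$ with values in $\{-1,0,1\}$ such that $\pi_j$ is nonzero exactly when $a_j\in E(\theta_j)$. The corresponding *patched concept* returns the value of the first nonzero patch. If all patches vanish, it returns $f_{\theta,\psi}(a,u)$.

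**Lemma 11.** *Consider a class of patched concepts. Suppose every patch is a signed sum of distinct members of one fixed set of at most $RM$ functions with values in $\{-1,0,1\}$. Then the class has weight $n^{O(R^2\log R)}$.*

**Putting it all together.** In the class $\mathcal C$, a concept lists its labels on the exceptional blocks. Take $s=M/n^2$ and $\mathcal X=\mathcal A\times\mathcal U$. A concept is specified by $\theta$, $\psi$ and tables $e_j:E(\theta_j)\to\{-1,1\}$ for $j\in[R]$. Its patches are
$$\pi_j(a,u)=\sum_{a'\in E(\theta_j)}e_j(a')\,\mathbf 1[a_j=a'].$$
We have $\log|\mathcal X|=2k+3n\le4n$. By (1), $\log|\mathcal C|\le k+s+R\sigma M\le3s$.

In the class $\mathcal C'$, a concept reads its exceptional labels from the example. Take $s=k$ and the domain $\mathcal A\times\mathcal U\times\{-1,1\}^{[R]\times\Theta_0}$. A concept is specified by $\theta$, $\psi$ and signs $e_1,\dots,e_R$. Its patches are
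$$\pi_j(a,u,w)=e_j\,w_{j,\theta_j}\,\mathbf 1[a_j\in E(\theta_j)].$$
Up to sign there are at most $R2^\ell\le RM$ such functions, and $|\mathcal C'|\le2^{2k+R}\le n^{9R^3}$.

Lemma 11 applies to both classes. This proves the claims about size and weight in Theorems 3 and 4.

## 4 From bounded memory learning to predicting masked parities

**Overview.** We turn uniform examples of $f_{\theta,\psi}$ into examples of a patched concept, without knowing $\theta$ or $\psi$. The conversion uses a random table $v$, which determines the patches and shapes the marginal. The advantage of the learner's hypothesis then splits into two terms. The first is a correlation with $v$, and it is small because the learner has only $2^b$ possible outputs. The second is a correlation with $f_{\theta,\psi}$, and it is small even for a program that has $v$ built in.

**Masked parities are hard to predict.** If $\theta$ were known, the mask could be learned with little memory, since it has a large margin. If $\psi$ were known, $\theta$ could be found by Gaussian elimination. The next lemma shows that a learner who starts with neither makes no progress.

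**Lemma 12.** *Let $(\theta,\psi)$ be uniformly random. Suppose a program with $b\le sn/100$ bits reads $m\le N^{1/10}$ uniform examples labeled by $f_{\theta,\psi}$ and outputs a function $H:\mathcal A\times\mathcal U\to[-1,1]$. Then $\Pr[\langle H,f_{\theta,\psi}\rangle>\delta]=o(1)$, uniformly over such programs.*

**Rejection sampling for $\mathcal C$.** Let $v_1,\dots,v_R:\mathcal A_0\to\{-1,1\}$ be tables. Let $V(a)$ be the common value of $v_1(a_1),\dots,v_R(a_R)$ if these all agree, and let $V(a)=0$ otherwise. Given a uniform example $((a,u),y)$ of $f=f_{\theta,\psi}$, *keep it if and only if $y=V(a)$*.

The indicator of acceptance is $(|V|+Vf)/2$, so the acceptance probability is
$$p=\tfrac12\big(\mathbb E|V|+\langle V,f\rangle\big).$$
When $p>0$, let $P$ be the marginal of a kept example. It is $(1/p)$-smooth. Let $c\in\mathcal C$ be the concept with parameters $\theta,\psi$ whose table $e_j$ is the restriction of $v_j$ to $E(\theta_j)$. On a kept example, $f$ and every nonzero patch of $c$ equal $y$. Thus the kept examples are distributed exactly as examples of $c$ under $P$. Moreover, $c=V$ on the support of $P$, so every hypothesis $h$ satisfies
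$$\langle h,c\rangle_P=\frac{\langle h,V\rangle+\langle h|V|,f\rangle}{2p}.\tag{3}$$

**Simulating examples for $\mathcal C'$.** Here no example needs to be rejected. Let $v\in\{-1,1\}^{[R]\times\Theta_0}$. To a uniform example $((a,u),y)$ of $f=f_{\theta,\psi}$, append the string $w_v(a,y)$ defined by
$$w_v(a,y)_{j,\vartheta}=\begin{cases}y\,v_{j,\vartheta}&\text{if }a_j\in E(\vartheta),\\1&\text{otherwise.}\end{cases}$$
Let $P'$ be the resulting marginal. The concept $c'\in\mathcal C'$ with parameters $\theta,\psi$ and $e_j=v_{j,\theta_j}$ gives the new point the label $y$.

For a hypothesis $h$, define
$$H^{\pm}_{h,v}(a,u)=\tfrac12\big(h(a,u,w_v(a,1))\pm h(a,u,w_v(a,-1))\big).$$
For both values of $y$ we have $y\,h(a,u,w_v(a,y))=H^-_{h,v}(a,u)+yH^+_{h,v}(a,u)$. Therefore
$$\langle h,c'\rangle_{P'}=\mathbb E_{a,u}H^-_{h,v}+\langle H^+_{h,v},f\rangle.\tag{4}$$

Now let $v$ be uniformly random. Each value $H^-_{h,v}(a,u)$ is an odd function of $v$, so it has mean zero. Each coordinate of $v$ affects at most a fraction $\sigma\le n^{-2}$ of these values. By Proposition 8, every fixed set $\mathcal H$ of at most $2^n$ hypotheses satisfies
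$$\Pr_v\big[\exists h\in\mathcal H:\ \mathbb E_{a,u}H^-_{h,v}>\delta\big]\le2^{n+1}e^{-n^{3/2}/2}=o(1).\tag{5}$$

**Putting it all together.** In all three proofs, $v$, $\theta$ and $\psi$ are independent and uniform, and the learner is deterministic.

*Proof of Theorem 3.* Suppose the learner uses $m\le N^{1/20}$ samples and $b<\frac1{2400}\log|\mathcal C|\log|\mathcal X|$ bits. Then $b\le sn/200=M/(200n)$.

For every $a$ we have $\mathbb E_vV(a)=0$ and $\mathbb E_v|V(a)|=2^{1-R}$. Each table entry affects $V$ on at most a $1/M$ fraction of the domain. By Proposition 8, $|p-2^{-R}|\le\delta$ with probability $1-o(1)$. In that event $p\ge2^{-R-1}$, and so $P$ is $2^{R+1}$-smooth.

The learner has at most $2^b$ possible outputs, and this set of outputs does not depend on $v$. By Proposition 8 again, they all satisfy $\langle h,V\rangle\le\delta$, except with probability $2^{b+1}e^{-M/(2\sqrt n)}=o(1)$.

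For each fixed $v$, consider the following program. It reads $\lfloor N^{1/10}\rfloor$ uniform examples of $f$ and passes the first $m$ kept examples to the learner. If the learner returns $h$, the program outputs $h|V|$. If too few examples are kept, it outputs $0$. By a Chernoff bound, the latter has probability $o(1)$ when $p\ge2^{-R-1}$. The table $v$ is part of the update and output functions. The program thus stores only the learner's state and a counter, which take at most $sn/100$ bits. Applying Lemma 12 and averaging over $v$ gives $\langle h|V|,f\rangle\le\delta$ with probability $1-o(1)$.

By (3), with probability $1-o(1)$ the marginal is $2^{R+1}$-smooth and $\langle h,c\rangle_P\le2^{R+1}\delta<0.02$. The error of $h$ then exceeds $0.49$. ∎

*Proof of Theorem 4.* Suppose the learner uses $b\le n$ bits and at most $N^{1/20}$ samples. Applying (5) to its possible outputs bounds the first term of (4) by $\delta$ with probability $1-o(1)$.

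For each fixed $v$, consider the program that appends $w_v(a,y)$ to every example, runs the learner, and outputs $H^+_{h,v}$. It uses $b\le sn/100$ bits. By Lemma 12, the second term of (4) is also at most $\delta$ with probability $1-o(1)$. Hence $\langle h,c'\rangle_{P'}\le2\delta<0.02$ with probability $1-o(1)$. ∎

*Proof of Theorem 5.* Suppose $|\mathcal H|\le2^n$, and put $m=N^{1/20}$. Fix $v$ and $\psi$. For a query $Q$, write
$$Q((a,u,w_v(a,y)),y)=Q_0(a,u)+yQ_1(a,u),$$
where $|Q_1|\le1$. The true answer is $\mathbb EQ_0+\langle Q_1,f_{\theta,\psi}\rangle$. Let the oracle answer $\mathbb EQ_0$ whenever this is within the tolerance, and the true value otherwise.

Consider the run in which every answer is $\mathbb EQ_0$. Its queries and its output $h$ do not depend on $\theta$. The $N$ functions $f_{\theta,\psi}$ are orthonormal. By Bessel's inequality, each answer is invalid for at most $m^2$ values of $\theta$. Similarly, $\langle H^+_{h,v},f_{\theta,\psi}\rangle>\delta$ for at most $\delta^{-2}$ values of $\theta$. So, except with probability $(m^3+\delta^{-2})/N=o(1)$, the learner returns this $h$ and the second term of (4) is at most $\delta$. By (5), the first term is at most $\delta$ with probability $1-o(1)$. The error of $h$ then exceeds $0.49$. ∎

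## A Omitted proofs

### Proof of Lemma 9

A block has $2\ell$ variables, so the number of monomials of degree at most $D$ is
$$\Delta=\sum_{i\le D}\binom{2\ell}i\le(2eR)^D\le(8R)^D.$$
Let $\nu$ be the number of selected entries that equal $-1$. This is an affine function of the block. Let $\nu_0=(\ell-D)/2$, which is an integer. Outside $E(\vartheta)$ we have $0\le\nu-\nu_0\le D$, so the binomial theorem gives
$$\chi_\vartheta=(-1)^\nu=(-1)^{\nu_0}\sum_{i=0}^D(-2)^i\binom{\nu-\nu_0}{i}.$$
The right side is a polynomial of degree at most $D$. On all of $\mathcal A_0$ we have $|\nu-\nu_0|\le\ell$, and hence $\big|\binom{\nu-\nu_0}i\big|\le\binom{2\ell}i$. The polynomial is therefore bounded by $2^D\Delta$ in absolute value, and so is each of its Fourier coefficients. Their absolute sum is at most $2^D\Delta^2\le(8R)^{2D}$. ∎

### Proof of Lemma 10

Let $J=64s/\eta^2$. Choose a prime $q$ between $(40nJ/\eta)^2$ and twice that number. Assign to the points $u\in\mathcal U$ distinct polynomials of degree less than $3n$ over $\mathbb F_q$, and let $S_u\subseteq\mathbb F_q^2$ be their graphs. Each graph has $q$ points, and any two share fewer than $3n$ points.

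For every $\psi$, choose independently a uniform table $r_\psi:\mathbb F_q^2\to\{-1,1\}$, and put
$$g(u,\psi)=\operatorname{sign}\sum_{\omega\in\mathbb F_q^2}r_\psi(\omega)\mathbf 1[\omega\in S_u].$$
The sum is an odd integer, so the class has weight at most $q^2=(sn)^{O(1)}$.

Fix a set $U\subseteq\mathcal U$ of size $J$ and signs $(\varepsilon_u)_{u\in U}$. Call $\psi$ *bad* for this choice if $\frac1J\sum_{u\in U}\varepsilon_ug(u,\psi)>\eta/2$.

For a fixed $\psi$, condition on the values of $r_\psi$ at all points that lie in two or more of the graphs $S_u$, $u\in U$. Each of these graphs has at most $3nJ$ such points. After conditioning, the bits $g(u,\psi)$, $u\in U$, are independent. The mean of each is at most, in absolute value, the probability that the sum of its remaining signs lies in $[-3nJ,3nJ]$. That probability is at most $(6nJ+1)/\sqrt{q-3nJ}\le\eta/4$. By Hoeffding's inequality, $\psi$ is bad with probability at most $e^{-J\eta^2/32}\le2^{-2s}$.

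The tables are independent, so the probability that at least $4nJ$ indices are bad is at most $(2^s2^{-2s})^{4nJ}$. There are at most $2^{(3n+1)J}$ choices of $U$ and the signs. We can therefore fix tables for which every choice has fewer than $4nJ$ bad indices.

Now let $F:\Psi\to[0,1/\gamma]$, and suppose that $J$ points $u$ satisfy $|\langle F,g(u,\cdot)\rangle|>\eta(\mathbb EF+\gamma)$. Averaging over them with the appropriate signs gives
$$\eta(\mathbb EF+\gamma)<\tfrac\eta2\,\mathbb EF+4nJ\,2^{-s}/\gamma.$$
This is impossible, because $4nJ/\eta=256(sn)^4\le2^{k/2}\le2^{s/2}=\gamma^22^s$. So there are fewer than $J\le2^n$ such points among the $2^{3n}$ points of $\mathcal U$, which proves (2). ∎

### Proof of Lemma 11

Multiply the $R$ polynomials that Lemma 9 gives for $\theta_1,\dots,\theta_R$ by the weighted vote that represents $g(\cdot,\psi)$. Call the product $W$. If no block is exceptional, then $f_{\theta,\psi}W\ge1$.

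Expand $W$ in products of $R$ monomials and one feature of the mask. These products take values in $\{-1,0,1\}$ and come from a set that does not depend on the concept. Both the size of this set and the absolute sum of the coefficients are at most
$$\Lambda=(8R)^{2RD}(sn)^{O(1)}=n^{O(R^2\log R)}.$$
In particular, $|W|\le\Lambda$ everywhere. Consider
$$W+(\Lambda+1)\sum_{j=1}^R2^{R-j}\pi_j.$$
If some patch is nonzero, the sum over $j$ is a nonzero integer with the sign of the first nonzero patch. If all patches vanish, the expression equals $W$. In both cases its product with the patched concept is at least $1$. It uses at most $\Lambda+RM$ features, and its coefficients have absolute sum at most $\Lambda+(\Lambda+1)2^RRM=n^{O(R^2\log R)}$. ∎

### Proof of Lemma 12

We compare the real run with a *null run*, in which the examples $\xi_t=(a_t,u_t,y_t)$ are independent and uniform, including their labels. The symbols $\Pr$ and $\mathbb E$ refer to the null run, and averages over $\theta$ and $\psi$ are uniform. We ignore states of null probability zero. Relative to a null example, a real example has density $1+y_tf_{\theta,\psi}(a_t,u_t)$.

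A *test* is a function $T:\Psi\to[0,1]$ with $\mathbb E_\psi T\le\gamma$.

**Stopping rules.** We define truncated likelihood ratios $L_t(z,\theta,\psi)$, starting from $L_0\equiv1$. Given $L_{t-1}$, put
$$L'_t(z,\theta,\psi)=\mathbb E\big[L_{t-1}(Z_{t-1},\theta,\psi)\,(1+y_tf_{\theta,\psi}(a_t,u_t))\ \big|\ Z_t=z\big].$$
We obtain $L_t$ from $L'_t$ by setting entries to zero according to two rules.

1. For each $\theta$, repeat the following as long as possible. Find an integer $i\ge1$ and a test $T$ for which the states $z$ such that $(z,\theta)$ has not yet been removed and $\langle T,L'_t(z,\theta,\cdot)\rangle>4^i\gamma$ have total probability at least $2^{-in}$ under $Z_t$. *Remove* these pairs $(z,\theta)$ by setting all their entries to zero. We say that they are removed at *level* $i$ with *witness* $T$.
2. Set to zero every remaining entry that exceeds $1/\gamma$.

Stop the real run at time $t$ if the entry $(Z_t,\theta,\psi)$ is set to zero. By induction, $\Pr[Z_t=z]\,L_t(z,\theta,\psi)$ is the probability that the real run with target $(\theta,\psi)$ is in state $z$ at time $t$ and has not been stopped. The same holds for $L'_t$, counting only stops before time $t$.

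By construction, $L_t\le1/\gamma$ and $L'_t\le2/\gamma$. In particular, every level that is used is at most $s$. Also, for every $t\ge0$, every $\theta$, every test $T$ and every integer $i$,
$$\Pr\big[\langle T,L_t(Z_t,\theta,\cdot)\rangle>4^i\gamma\big]\le2^{-in}.\tag{6}$$
For $i\le0$ this holds because the right side is at least $1$.

**Unrolling the likelihood ratio.** For all $\theta$ and $\psi$,
$$L'_t(Z_t,\theta,\psi)\le\mathbb E\Big[1+\sum_{j=1}^tL_{j-1}(Z_{j-1},\theta,\psi)\,y_jf_{\theta,\psi}(a_j,u_j)\ \Big|\ Z_t\Big].\tag{7}$$
To prove this, let $K_t$ be the expression inside the expectation. By induction and the independence of $\xi_t$ from the past,
$$L_{t-1}(Z_{t-1},\theta,\psi)\le\mathbb E[K_{t-1}\mid Z_{t-1}]=\mathbb E[K_{t-1}\mid Z_{t-1},\xi_t].$$
Add the $t$-th summand to both sides. Then take the expectation given $Z_t$, which is a function of $(Z_{t-1},\xi_t)$.

**Few pairs are removed.** Fix a time $t$ and a level $i\ge1$, and put $\Gamma=4^i\gamma$. Let $\kappa(z)$ be the fraction of indices $\theta$ for which $(z,\theta)$ is removed at this time and level, and let $\kappa=\mathbb E\,\kappa(Z_t)$. We claim that
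$$\kappa=O(mN^{-1/3}).\tag{8}$$

Let $T_{z,\theta}$ be the witness of such a pair, and put $T_{z,\theta}=0$ for all other pairs. For each $\theta$ there are at most $2^{in}$ witnesses, because they remove disjoint sets of probability at least $2^{-in}$. For $j\le t$, define
$$G_j(\theta,T)=\langle T,L_{j-1}(Z_{j-1},\theta,\cdot)\rangle,\qquad \beta_j(\theta,T)=\langle T\,L_{j-1}(Z_{j-1},\theta,\cdot),\,g(u_j,\cdot)\rangle.$$
Note that $|\beta_j|\le G_j$. Multiplying (7) by $T_{Z_t,\theta}(\psi)$ and averaging gives
$$\Gamma\kappa\le\gamma\kappa+\mathbb E\sum_{j=1}^t\mathbb E_\theta\big[y_j\chi_\theta(a_j)\,\beta_j(\theta,T_{Z_t,\theta})\big].\tag{9}$$

For a given pair $(\theta,T)$, call step $j$ *heavy* if $G_j>4\Gamma$, and *surprising* if $|\beta_j|>\eta(G_j+\gamma)$. Call it *ordinary* if it is neither. We bound the contributions of these steps to the sum in (9) separately.

*Heavy steps.* For each $\theta$, sum over all its witnesses and all steps. Apply (6) to each range $4^r\Gamma<G_j\le4^{r+1}\Gamma$ with $r\ge1$. The contribution is at most
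$$m\,2^{in}\sum_{r\ge1}4^{r+1}\Gamma\,2^{-(i+r)n}=O(m\Gamma2^{-n}).$$

*Surprising steps that are not heavy.* Fix $\theta$. For a fixed test, (2) shows that a step is surprising with probability at most $2^{-2n}$, conditionally on all earlier examples.

Let $\mathcal B_\theta$ be the event that, for some witness $T$ of $\theta$, some $j\le t$ and some $r\ge1$, we have $G_j(\theta,T)>4^{-r}\Gamma$ and at least $r$ of the steps $j,\dots,t$ are surprising for $(\theta,T)$. The value of $G_j$ is determined before $\xi_j$ is drawn. By (6) and a union bound,
$$\Pr[\mathcal B_\theta]\le2^{in}\,m\sum_{r\ge1}2^{-(i-r)n}(m2^{-2n})^r\le2m^22^{-n}.$$
Outside $\mathcal B_\theta$, for every witness, the $r$-th surprising step counted backwards from $t$ has $G_j\le4^{-r}\Gamma$. These bounds sum to at most $\Gamma/3$. Inside $\mathcal B_\theta$, the steps that are not heavy contribute at most $4m\Gamma$. Pairs with $T_{Z_t,\theta}=0$ contribute nothing. The total contribution is thus at most
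$$\Gamma\kappa/3+8m^3\Gamma2^{-n}.$$

*Ordinary steps.* Such a step has $|\beta_j|\le5\eta\Gamma$. For each fixed state $z$, and without conditioning on $Z_t=z$, define
$$X_j^z=\mathbb E_\theta\big[y_j\chi_\theta(a_j)\,\beta_j(\theta,T_{z,\theta})\,\mathbf 1[j\text{ is ordinary for }(\theta,T_{z,\theta})]\big].$$
We always have $|X_j^z|\le5\eta\Gamma\kappa(z)\le\Gamma$. Given the earlier examples, $u_j$ and $y_j$, the coefficients of the parities $\chi_\theta(a_j)$ are fixed and $a_j$ is uniform. By orthonormality, the conditional second moment of $X_j^z$ is at most $\Gamma^2/N$. Hence $|X_j^z|>\Gamma N^{-1/3}$ has conditional probability at most $N^{-1/3}$.

The probability that, for some $z$, this happens at $b+k$ or more steps is at most $2^b(mN^{-1/3})^{b+k}\le1/N$. This event covers all states at once, so we may substitute $z=Z_t$. We obtain
$$\mathbb E\sum_{j\le t}X_j^{Z_t}\le5\eta(b+k)\Gamma\kappa+m\Gamma N^{-1/3}+m\Gamma/N\le\Gamma\kappa/10+2m\Gamma N^{-1/3},$$
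where we used $b+k\le sn/50$.

Substitute the three bounds into (9), and use $\gamma\le\Gamma/4$, $2^{-n}\le1/N$ and $m\le N^{1/10}$. After dividing by $\Gamma$ we get
$$\kappa\le\big(\tfrac14+\tfrac13+\tfrac1{10}\big)\kappa+O(mN^{-1/3}),$$
which proves (8).

**The real run is rarely stopped.** Applying (6) to the constant test $T\equiv\gamma$ shows that, for every $\theta$, the quantity $\mathbb E_\psi L_{t-1}(Z_{t-1},\theta,\psi)$ has second moment $O(1)$. By the definition of $L'_t$ and Jensen's inequality, so does $\mathbb E_\psi L'_t(Z_t,\theta,\psi)$. By (8), the pairs removed at time $t$, over all levels, have null probability $O(smN^{-1/3})$. By the Cauchy–Schwarz inequality and a sum over $t$, rule 1 stops the real run with probability at most
$$O\big(m^{3/2}s^{1/2}N^{-1/6}\big)=O\big(N^{0.155-1/6}\big)=o(1).$$

For rule 2, put $i^*=\lfloor s/16\rfloor$. Call a state $z$ *likely* at time $t$ if $\Pr[Z_t=z]\ge2^{-i^*n}$. The probability that the real run reaches an unlikely state at time $t$, without an earlier stop, is at most $(2/\gamma)2^{b-i^*n}\le2^{-s/8}$. If $z$ is likely and $(z,\theta)$ is not removed, then every test $T$ satisfies
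$$\langle T,L'_t(z,\theta,\cdot)\rangle\le4^{i^*}\gamma\le2^{-s/8},\tag{10}$$
since otherwise rule 1 would still apply.

For such a pair, the set $\{\psi:L'_t(z,\theta,\psi)>1/\gamma\}$ has density at most $\gamma$. Otherwise its indicator, scaled to have mean $\gamma$, would be a test that violates (10). Its indicator is therefore itself a test, and (10) bounds the mass that rule 2 deletes. In total, rule 2 stops the real run with probability at most $2m2^{-s/8}$. This is $o(1)$ because $s\ge k$ and $m\le2^{k/10}$.

**A run that is not stopped fails.** Let $H_z$ be the output at the final state $z$, and let
$$I_{z,\theta}=\{\psi:\langle H_z,f_{\theta,\psi}\rangle>\delta\}.$$
Suppose this set has density greater than $\gamma$. Let $F$ be its indicator divided by its density, so that $F\le1/\gamma$ and $\mathbb E_\psi F=1$. Then (2) gives
$$\delta<\mathbb E_\psi\big[F(\psi)\langle H_z,f_{\theta,\psi}\rangle\big]\le\mathbb E_u|\langle F,g(u,\cdot)\rangle|\le2\eta+2^{-2n},$$
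which is false. So the indicator of $I_{z,\theta}$ is a test. By (10) and the bound on unlikely states, the real run ends with $\psi\in I_{Z_m,\theta}$, without having been stopped, with probability at most $2\cdot2^{-s/8}$. Adding the probability of being stopped proves the lemma. ∎
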